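# Phantom Communities in Unfolded Laplacian Spectral Embedding: A Sharp Limit on Cross-Sectional Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic network embedding is cross-sectionally stable if nodes that behave alike at a given time are embedded alike at that time. Ezoe, Matsumoto and Hisano prove this for the population limit of Unfolded Laplacian Spectral Embedding (ULSE), with a fixed number $K$ of communities. We determine how far the guarantee carries over to the computed embedding. The variant ULSE-n1 copies the communities of other snapshots into a snapshot that is an Erdős–Rényi graph. When degrees have order $\rho n$, the effect has a sharp threshold at $K^3\asymp\rho n\log K$, with an explicit constant. Above it, $K$-means on the structureless snapshot recovers the other snapshots' communities on almost all nodes. Below it, the accuracy tends to zero. The spectral norm guarantee holds on both sides. For ULSE-n2, and for a corrected ULSE-n1, the accuracy tends to zero for $K$ up to $(\rho n)^{1/2-\varepsilon}$. For fixed $K$, the same bias invalidates a permutation test of stability in sparse networks.

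## 1 Introduction

Dynamic node embeddings are often read one snapshot at a time, and a cluster in the embedding at time $t$ is taken as evidence of a community at time $t$. Because unfolded methods factorize all snapshots jointly, this reading needs justification. Cross-sectional stability, introduced by Gallagher et al. [2], is meant to supply it.

Ezoe et al. [1] extend unfolding to normalized Laplacians through two methods, ULSE-n1 and ULSE-n2. The first includes a correction term designed to remove a node's behavior at other times from its position at time $t$. For both methods, the guarantee is that the embedding lies within $O((\rho n)^{-1/2})$, in spectral norm, of an exactly stable matrix.

This guarantee drops the requirement in [2] that equivalent nodes also have matching error distributions. It therefore leaves open whether the error can carry community structure from other times.

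We show that for ULSE-n1 it can. The correction term leaves a copy of each node's anchor position, with weight $\Theta(K/(\rho n))$. The copy is smaller than the noise, but the noise is spread over $K-1$ dimensions, while the copy points the same way for all members of a community. For large $K$, the copy determines the clustering.

Our contributions are as follows:

- We find the exact threshold above which $K$-means recovers *phantom communities* from the ULSE-n1 embedding of an Erdős–Rényi snapshot.
- We prove that the error bound of [1] remains valid beyond this threshold, so a bound of that form cannot exclude the failure.
- We show that ULSE-n2 avoids the failure, and we remove it from ULSE-n1 by a second correction term.
- We compute the bias in sparse block models with fixed $K$, under the hypotheses of [1].

## 2 Problem Setup and Stability Criteria

### 2.1 Dynamic Block Model

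Fix $T\ge2$. The snapshots $A_1,\dots,A_T$ are symmetric $n\times n$ matrices whose entries $(A_t)_{ij}\sim\mathrm{Bernoulli}((P_t)_{ij})$, $i\le j$, are independent. In a dynamic stochastic block model (DSBM), node $i$ has a trajectory label $z_i\in[K]$. The probability $(P_t)_{ij}\asymp\rho$ is determined by $t,z_i,z_j$. Nodes sharing a label form a *class*. We condition on the labels, assume $\rho\le1$ and $\rho n/\log n\to\infty$, and write
$$\delta=(\rho n)^{-1/2}.$$

Let $D_t$ be the degree matrix and $N_t=D_t^{-1/2}A_tD_t^{-1/2}$. A tilde marks a quantity computed from $P_t$ instead of $A_t$. Let $e=\mathbf 1/\sqrt n$, and let $\Pi_z$ project onto the class-constant vectors. Write $\Pi=\Pi_z-ee^\top=XX^\top$, where $X$ has $K-1$ orthonormal columns.

By [3, Theorem 5.2] and Bernstein's inequality, with probability $1-O(n^{-5})$ all $t$ satisfy
$$\|A_t-P_t\|_2\le C/\delta,\qquad \|\tilde D_t^{-1}D_t-I\|_2\le C\delta\sqrt{\log n}.\tag{1}$$
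Constants $C$ may change between lines and do not depend on $n$.

### 2.2 Unfolded Laplacian Spectral Embedding

**ULSE-n1** takes the singular triples $(U,\Sigma,V)$ of $[I-N_1\mid\cdots\mid I-N_T]$ for the second through $K$-th smallest singular values. With $V_t$ the $t$-th block of $V$, the embedding is
$$\hat Y_t=V_t\Sigma^{1/2}-U\Sigma^{-1/2}=-N_tU\Sigma^{-1/2}.$$
Setting $\Lambda=(TI-\Sigma^2)/2$, we have
$$U\Lambda=\sum_t\bigl(N_t-\tfrac12N_t^2\bigr)U.\tag{2}$$

**ULSE-n2** unfolds the blocks $-(\sum_sD_s)^{-1/2}A_tD_t^{-1/2}$, keeps the $K$ largest singular values, and returns $V_t\Sigma^{1/2}$.

### 2.3 A Null Snapshot

Our example has $K$ classes of size $n/K$. Fix $p_t,q_t\in(0,1)$. Let $(P_t)_{ij}$ equal $\rho p_t$ within classes and $\rho q_t$ between them. Assume
$$p_1=q_1,\qquad a:=\sum_t\frac{p_t-q_t}{q_t}>0.$$
Thus $A_1$ is an Erdős–Rényi graph, and its law does not depend on $z$. For some fixed $\varepsilon>0$, assume also
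$$\frac{\log(\rho n)}{\log\log n}\to\infty,\qquad(\rho n)^{\varepsilon}\le K\le(\rho n)^{1/2-\varepsilon}.\tag{3}$$
We call this the *null snapshot model*.

All nodes have the same expected degree $d_t$ at time $t$. Define the noise matrix $W_t$ by
$$A_t/d_t=ee^\top+\mu_t\Pi+\delta W_t,\qquad\mu_t=\frac{p_t-q_t}{Kq_t+p_t-q_t}.$$
Its entries are centered, bounded by $C\delta$, and have variances of order $1/n$. The variances in each row have a common sum $v_t$, and $v_1=(1-\rho q_1)/q_1$. Put
$$\mu=\sum_t(\mu_t-\mu_t^2/2)\sim a/K.$$

The population singular values of ULSE-n1 are $0$, then $\sqrt{T-2\mu}$ with multiplicity $K-1$, then $\sqrt T$. They are therefore ordered as the separation condition of [1] requires. The population embedding is $\tilde Y_t=-\mu_t(T-2\mu)^{-1/4}X$. In particular, $\tilde Y_1=0$.

### 2.4 Phantom Communities

A *labeling* $g$ assigns labels in $[K]$ to some or all of the nodes. Let $\Pi_g$ project onto the span of its cluster indicators. A *$K$-means solution* for $Y$ is a labeling of all nodes that minimizes $\|Y-\Pi_gY\|_F$, or equivalently maximizes $\|\Pi_gY\|_F$. Its accuracy is
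$$\mathrm{ACC}(g)=\max_{\pi\in S_K}\frac1n\#\{i:\pi(g_i)=z_i\}.$$
At time 1, any agreement with $z$ beyond chance has been imported from other snapshots.

## 3 A Second Correction for ULSE-n1

We first describe the mechanism informally. To leading order, (2) makes $U$ the top eigenspace of $\mu\Pi+\delta\sum_tW_t$. Up to rotation, $U\approx X+(\delta/\mu)\sum_tW_tX$. The embedding at time 1 multiplies $U$ by $W_1$, and the diagonal of $W_1^2$ produces the term $(\delta v_1/\mu)X$. In words, node $i$ shifts the anchor positions of its neighbors and then reads that shift back along the same edges.

This term can be subtracted, together with its higher order analogues. Let $\hat d_t$ be the observed average degree, and define
$$\hat\nu_t=\frac1{\hat d_t}-\frac1n,\qquad\hat m(x)=\frac{2}{x+\sqrt{x^2-4\sum_t\hat\nu_t}}.$$
The *corrected embedding* is
$$\check Y_t=\hat Y_t+\hat\nu_t\,U\,\hat m(\Lambda)\,\Sigma^{-1/2}.$$
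It needs no further decomposition and has no tuning parameter. In the null snapshot model, the square root is real with probability tending to one.

## 4 Theoretical Results

### 4.1 A Sharp Threshold for ULSE-n1

**Theorem 1 (Phantom communities).** *In the null snapshot model, set*
$$\Delta^2=\frac{1-\rho q_1}{a^2q_1}\cdot\frac{K^3}{\rho n},$$
*and let $\hat g$ be any $K$-means solution for $\hat Y_1$.*

1. *There is an orthogonal matrix $\Omega$ with $\max_t\|\hat Y_t-\tilde Y_t\Omega\|_2=O_P(\delta)$.*
2. *If $\liminf\Delta^2/\log K>2$, then $\mathrm{ACC}(\hat g)\to1$ in probability.*
3. *If $\limsup\Delta^2/\log K<2$, then $\mathrm{ACC}(\hat g)\to0$ in probability.*

Part 1 gives the rate of [1] with no loss in $K$. The error is also of smaller order than $\|\tilde Y_t\|_2\asymp1/K$ at every time with $p_t\ne q_t$. By part 2, the clustering of the null snapshot can nevertheless be dictated entirely by the other snapshots.

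For example, take $\rho=1$ and $T=2$, with the probabilities used in the experiments of [1]: $p_1=q_1=q_2=0.2$ and $p_2=0.4$. The transition is then at $K\sim(n\log n/6)^{1/3}$.

The proof has three steps. We measure errors in the norm
$$\|Y\|_{\rm cl}=\max_g\|\Pi_gY\|_F,$$
which satisfies $\|Y\|_{\rm cl}\le\|Y\|_F$ and $\|YB\|_{\rm cl}\le\|Y\|_{\rm cl}\|B\|_2$.

The first step controls products of noise matrices. For a word $w=W_{s_1}\cdots W_{s_r}$, let $\tau(w)$ be the total weight of the noncrossing pairings of its positions that pair only equal letters. The weight of a pairing is the product of one factor $v_s$ for each pair of letters $W_s$. Set $\tau(I)=1$ and extend linearly.

**Lemma 1 (Products of noise matrices).** *For every fixed word $w$,*
$$\|wX-\tau(w)X\|_{\rm cl}=O_P(\sqrt{\log K}).$$

The Frobenius norm would give only $O(\sqrt K)$. This gain separates the bias from random terms of the same size.

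Say that $Y$ has *leak* $b$, for deterministic $b=b_n\ge0$, if after rescaling and a common translation of its rows,
$$Y=(W_1X+bX)B+R,\quad\|BB^\top-I\|_2=o_P(1),\quad\|R\|_{\rm cl}=o_P\bigl(\sqrt{\log K}+b\sqrt K\bigr).$$

**Lemma 2 (Leak of ULSE-n1).** *The embedding $\hat Y_1$ has leak $\delta v_1/\mu$.*

The last step converts the leak into a statement about clustering.

**Lemma 3 (All or nothing).** *Let $Y$ have leak $b$, and put $\beta^2=b^2K/v_1$. The accuracy of any $K$-means solution for $Y$ tends in probability to $1$ if $\liminf\beta^2/\log K>2$, and to $0$ if $\limsup\beta^2/\log K<2$.*

For $b=\delta v_1/\mu$ we have $\beta^2\sim\Delta^2$, which proves parts 2 and 3 of Theorem 1. The lemmas and part 1 are proved in Appendices A–C.

### 4.2 Guarantees for ULSE-n2 and the Corrected Embedding

**Theorem 2 (No phantom communities).** *In the null snapshot model, both $\check Y_1$ and the ULSE-n2 embedding at time 1 have leak $0$. Hence, throughout the range (3), their $K$-means solutions have accuracy tending to $0$ in probability. Moreover, $\check Y_t$ satisfies part 1 of Theorem 1.*

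The two variants have the same cross-sectional guarantee in [1], yet they behave in opposite ways for $K=(\rho n)^\alpha$ with $1/3<\alpha<1/2$. At the upper exponent, the spectral gap $\Theta(1/K)$ reaches the noise level $\delta$. The proof is in Appendix B.

### 4.3 The Bias for a Fixed Number of Communities

Now consider a general DSBM as in [1]. The number $K$ and the block values $(P_t)_{ij}/\rho>0$ are fixed, and the class proportions have positive limits. The limiting population singular values of ULSE-n1 on the class-constant subspace satisfy
$$\bar\lambda_1<\bar\lambda_2\le\dots\le\bar\lambda_K<\sqrt T.$$

Suppose two classes have identical rows in $P_t$, and let $M$ be their union. Let $c$ be a unit vector supported on $M$, constant on each class, and orthogonal to $\mathbf 1$. Then $c^\top Y$ is a multiple of the difference between the two class centroids of $Y$. For any $i\in M$, put
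$$\nu=\sum_j\frac{(P_t)_{ij}}{(\tilde D_t)_{ii}(\tilde D_t)_{jj}}\asymp\delta^2.$$

**Theorem 3 (Centroid bias).** *If $\rho\to0$, then*
$$c^\top\hat Y_t=-\nu\,c^\top U\Lambda^{-1}\Sigma^{-1/2}+o_P(\delta^2).$$
*Suppose also that expected degrees do not vary with time. Then the test comparing $\|c^\top\hat Y_t\|$ with its distribution under uniform permutations of $M$ has $p$-value $O_P(\rho)$.*

The test thus declares two identically behaving groups different, with probability tending to one. The proof is in Appendix D.

## 5 Related Work

Gallagher et al. [2] prove stability of unfolded adjacency spectral embedding in fixed dimension. Davis et al. [4] formulate stability as exchangeability and propose permutation tests for it. Theorem 3 concerns a centroid version of their spatial test. The appendix of [1] disputes their exact exchangeability theorem using two-node examples. Our failure is asymptotic, affects almost every node, and concerns ULSE-n1 itself.

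Other spectral biases are known. Draves and Sussman [5] analyze the bias of the omnibus embedding. Lei and Lin [6] and Xie [7] correct diagonal bias when estimating a subspace shared across layers. Closest to our expansion, Xie and Zhang [8] identify and correct a squared-noise term in the eigenvectors of a single matrix of fixed rank. None of these results gives a threshold for the transfer of clusters between snapshots. The correction in Section 3 follows the idea of the Onsager term in approximate message passing [9].

For Gaussian mixtures, Even et al. [10] determine up to constants the separation that exact $K$-means needs, including a $\log K$ term. A term $2\log K$ appears in the detection bounds of Banks et al. [11]. Lemma 3 needs the exact constant for dependent, non-Gaussian rows.

The proof of Lemma 1 combines established devices: self-avoiding walk matrices [12], color coding [13] as used for block models in [14], and the noncrossing pairing calculus of free probability [15].

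## 6 Conclusion

Closeness to a stable population embedding does not ensure that a snapshot's clusters come from that snapshot. For ULSE-n1 this fails at a sharp threshold of order $(\rho n\log(\rho n))^{1/3}$ communities. ULSE-n2 and the corrected embedding avoid the failure nearly up to $\sqrt{\rho n}$.

Theorems 1 and 2 concern global $K$-means optima and equal class sizes. We make no claim about local search, or about the correction under heterogeneous degrees.

# Appendix

For matrices, $O(x)$ bounds the spectral norm, while $O_F(x)$ and $o_F(x)$ bound the Frobenius norm. We write $o_{\rm cl}(1)$ when $\|\cdot\|_{\rm cl}$ tends to zero in probability.

Appendices A–C use the null snapshot model. Put $\ell=\log n$. By (3), both $K\delta$ and $1/K$ are smaller than every fixed negative power of $\ell$. In particular, $K^2\ell=o(n)$. On the event (1), $\|W_t\|_2\le C$.

## A Proof of Lemma 1

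For a constant $\kappa\ge1$, call $Z\in\mathbb R^{n\times(K-1)}$ *$\kappa$-flat* if $\|Z\|_2\le\kappa$ and every row has norm at most $\ell\sqrt{K/n}$. The matrix $X$ is $1$-flat.

**Lemma 4 (Entropy bound).** *Let $W=W_t$ and $\bar v=n\max_{ij}\operatorname{Var}W_{ij}$. Let $Z$ be deterministic and $\kappa$-flat. Let $Q$ be a deterministic orthogonal projection with $QZ=0$ and absolute row sums at most $3$. With probability $1-O(n^{-5})$:*

*(a) every row of $WZ$ has norm at most $\ell\sqrt{K/n}$;*

*(b) for each of up to $n+2$ prescribed families $\mathcal F$ of labelings,*
$$\max_{g\in\mathcal F}\|\Pi_gQWZ\|_F^2\le(2+o(1))\,\bar v\kappa^2\,\frac{\log|\mathcal F|}{n}+C.$$

*Proof.* An entry of $WZ$ is a sum of independent centered terms bounded by $C\delta\ell\sqrt{K/n}$, with total variance $O(1/n)$. By Bernstein's inequality, its absolute value exceeds $\ell/\sqrt n$ with probability at most $2e^{-\ell^2/C}$. This gives (a).

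For (b), let $\phi(G)=2\langle G,QWZ\rangle-\|G\|_F^2$ and $G^*=\Pi_gQWZ$. Whenever $G=\Pi_gG$,
$$\phi(G)=\|G^*\|_F^2-\|G-G^*\|_F^2.$$
Under (a), the rows of $G^*$ have norm at most $3\ell\sqrt{K/n}$. Round its entries toward zero to multiples of $1/n$. The result $G$ obeys the same row bound, and $\phi(G)\ge\|G^*\|_F^2-1$. For each $g$ there are at most $n^{K^2}\le e^n$ possible $G$.

Fix one of them and put $H=QGZ^\top$, so that $\langle G,QWZ\rangle=\langle H,W\rangle$. We have $\|H\|_F\le\kappa\|G\|_F$ and $|H_{ij}|\le9\ell^2K/n$. Since $Z^\top Q=0$, also $H^2=0$. Hence
$$\sum_{i<j}(H_{ij}+H_{ji})^2+\sum_iH_{ii}^2\le\|H\|_F^2+\operatorname{tr}H^2\le\kappa^2\|G\|_F^2.$$
Thus $n\langle H,W\rangle$ is a sum of independent centered terms bounded by $C\ell^2K\delta=o(1)$, with total variance at most $n\bar v\kappa^2\|G\|_F^2$. For bounded $\theta>0$,
$$\mathbb Ee^{\theta n\phi(G)}\le\exp\Bigl(n\|G\|_F^2\bigl[(2+o(1))\theta^2\bar v\kappa^2-\theta\bigr]\Bigr).$$
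Choose $1/\theta=(2+o(1))\bar v\kappa^2$ so that the right side is at most $1$. By Markov's inequality and a union bound, with probability at least $1-e^{-n}$ every $G$ arising from $\mathcal F$ satisfies $\theta n\phi(G)\le\log|\mathcal F|+2n$. A union bound over the families completes the proof. ∎

For $\mathbf s=(s_1,\dots,s_r)$, define
$$(\Gamma_{\mathbf s})_{ij}=\sum(W_{s_1})_{i_0i_1}\cdots(W_{s_r})_{i_{r-1}i_r},$$
where the sum is over distinct nodes $i_0=i,i_1,\dots,i_r=j$. Put $\Gamma_\emptyset=I$.

**Step 1: Reduction to self-avoiding walks.** We claim that
$$W_s\Gamma_{\mathbf s}=\Gamma_{(s,\mathbf s)}+\mathbf 1\{s=s_1\}\,v_s\Gamma_{(s_2,\dots,s_r)}+R,\qquad\mathbb E\|Rx\|^2\le C\delta^2,\tag{4}$$
for every deterministic unit vector $x$. The middle term is absent when $r=0$.

Expand $(W_s\Gamma_{\mathbf s}x)_i$ over walks $i,i_0,\dots,i_r$. Walks with $i\notin\{i_0,\dots,i_r\}$ give $\Gamma_{(s,\mathbf s)}$. In the others, $i=i_j$ for some $j$, and a random variable is repeated only if $j=1$ and $s=s_1$.

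Consider first those without repetition. Each is a product of $r+1$ independent centered variables. Two such terms are orthogonal unless they use the same variables, and only boundedly many terms use any given set. For each $i_r$ there are $O(n^r)$ terms, each with second moment $O(n^{-r-1})x_{i_r}^2$. Their sum has expected squared norm $O(1/n)=O(\delta^2)$.

In the terms with repetition, split $(W_s)_{ii_0}^2$ into its mean and its centered part. The centered part has second moment $O(\delta^2/n)$, so the same count gives $O(n^r\cdot\delta^2n^{-1}\cdot n^{-(r-1)})=O(\delta^2)$. The means, summed over $i_0\notin\{i_1,\dots,i_r\}$, give $v_s$ up to a deterministic error $O(1/n)$. They yield the middle term of (4), with an error of expected squared norm $O(n^{-2})$. This proves (4).

Apply (4) to the letters of $w$ from right to left. Since $\|RX\|_F=O_P(\delta\sqrt K)=o_P(1)$ and $\|W_s\|_2=O_P(1)$,
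$$wX=\tau(w)X+\sum_{\mathbf s\ne\emptyset}c_{\mathbf s}\Gamma_{\mathbf s}X+o_{\rm cl}(1),$$
with finitely many bounded coefficients $c_{\mathbf s}$. To identify the coefficient of $X$, note that each letter either extends the index list or cancels an equal first index. The ways of ending with the empty list are exactly the pairings that define $\tau$.

**Step 2: Decoupling.** It remains to show $\|\Gamma_{\mathbf s}X\|_{\rm cl}=O_P(\sqrt{\log K})$ for $r\ge1$. Color the nodes independently and uniformly with $0,\dots,r$. Let $Q_j$ project onto the coordinates of color $j$. Then
$$\Gamma_{\mathbf s}=(r+1)^{r+1}\,\mathbb E_{\rm colors}\bigl[Q_0W_{s_1}Q_1\cdots W_{s_r}Q_r\bigr].$$

Fix a coloring, and set $Z_r=Q_rX$ and $Z_{j-1}=Q_{j-1}W_{s_j}Z_j$. The step producing $Z_{j-1}$ uses only edges between colors $j-1$ and $j$, which are independent of $Z_j$. So Lemma 4 applies conditionally with $Q=Q_{j-1}$.

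By (1) and part (a), all $Z_j$ are $C$-flat with probability $1-O(n^{-5})$. Part (b), applied to all $(K+1)^n$ labelings, then gives $\|Z_0\|_{\rm cl}\le C\sqrt{\log K}$ with probability $1-O(n^{-5})$. On the event $\mathcal E$ that (1) holds, we always have $\|Z_0\|_{\rm cl}\le C\sqrt K$. Therefore
$$\mathbb E\bigl[\|Z_0\|_{\rm cl}\mathbf 1_{\mathcal E}\bigr]\le C\sqrt{\log K},$$
uniformly over colorings. Average over colorings, use the triangle inequality, and apply Markov's inequality. ∎

## B Proofs of Theorem 1(1), Lemma 2 and Theorem 2

We work on the event (1).

**Step 1: Removing the normalization.** Call a matrix *negligible* if it is the sum of a bounded-rank matrix of norm $O(\delta)$ and a matrix of norm $O(\delta\sqrt\ell/K)$. This property is preserved by sums, transposes, and multiplication by bounded matrices. If $F$ is negligible and $Z=O(1)$ has at most $K$ columns, then $F=O(\delta)$ and $FZ=O_F(\delta)$.

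Let $J_t=(d_tD_t^{-1})^{1/2}$. Then $J_t=I+O(\delta\sqrt\ell)$. Since $D_te=A_te$,
$$\|(J_t-I)e\|\le C\|(A_t-P_t)e\|/d_t=O(\delta).$$
The same bounds hold for $J=(\sum_td_t)^{1/2}(\sum_tD_t)^{-1/2}$.

Put $E_t=\mu_t\Pi+\delta W_t=O(1/K)$. Both $N_t=J_t(ee^\top+E_t)J_t$ and $J(ee^\top+E_t)J_t$ then differ from $ee^\top+E_t$ by negligible matrices.

**Step 2: The spectral norm bound.** With $S=\sum_tW_t$, Step 1 gives
$$\sum_t\bigl(N_t-\tfrac12N_t^2\bigr)=\tfrac T2ee^\top+\mu\Pi+\delta S+F,$$
where $F$ is negligible. By Weyl's inequality, $\Lambda=\mu I+O(\delta)$. Multiplying (2) by $e^\top$ gives $e^\top U=O(\delta)$. Hence, with $B_0=X^\top U$,
$$U=\mu XB_0\Lambda^{-1}+\delta SU\Lambda^{-1}+O_F(K\delta).\tag{5}$$
In particular $U=XB_0+O(K\delta)$, so $B_0=\Omega+O(K\delta)$ for some orthogonal $\Omega$. It follows that $N_tU=\mu_tX\Omega+O(\delta)$. Since $\Sigma^{-1/2}=(T-2\mu)^{-1/4}I+O(\delta)$, this proves Theorem 1(1).

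**Step 3: The leak of ULSE-n1.** Let $r_0=\lceil1/\varepsilon\rceil$, so that $\sqrt K(K\delta)^{r_0}\to0$. Iterating (5) gives
$$U=\mu\sum_{r<r_0}\delta^rS^rXB_0\Lambda^{-r-1}+o_F(1).\tag{6}$$

Let $v=\sum_tv_t$. The odd moments $\tau(S^r)$ vanish, and $\tau(S^{2j})$ is $v^j$ times the $j$-th Catalan number. For $x>2\delta\sqrt v$, therefore,
$$m(x):=\sum_{r\ge0}\delta^r\tau(S^r)x^{-r-1}=\frac2{x+\sqrt{x^2-4\delta^2v}}.$$
Summing over the partner of the first letter gives $\tau(W_1S^r)=v_1\sum_{i+j=r-1}\tau(S^i)\tau(S^j)$. Consequently,
$$\sum_{r\ge1}\delta^r\tau(W_1S^r)x^{-r-1}=\delta v_1m(x)^2.$$

Apply Lemma 1 to the terms with $r\ge1$ in (6), and in (6) multiplied by $W_1$. Their coefficient matrices are $O(K\delta)$, and $K\delta\sqrt{\log K}\to0$. Extending the scalar series to infinity costs $o_F(1)$. We obtain
$$\begin{aligned}U&=\mu XB_0\,m(\Lambda)+o_{\rm cl}(1),\\W_1U&=\mu W_1XB_0\Lambda^{-1}+\delta v_1\mu XB_0\,m(\Lambda)^2+o_{\rm cl}(1).\end{aligned}\tag{7}$$

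Since $\mu_1=0$, Step 1 gives $N_1U=\delta W_1U+O_F(\delta)$. Also $m(\Lambda)^2=\mu^{-1}\Lambda^{-1}(I+o(1))$. With $b=\delta v_1/\mu$,
$$-\delta^{-1}\hat Y_1\Sigma^{1/2}=(W_1X+bX)\,\mu B_0\Lambda^{-1}+O_F(1)+o_F(b\sqrt K)+o_{\rm cl}(1).$$
Both $\mu B_0\Lambda^{-1}$ and $T^{-1/4}\Sigma^{1/2}$ are within $o(1)$ of orthogonal matrices. This proves Lemma 2.

**Step 4: The corrected embedding.** We have $\hat d_t=e^\top A_te=d_t(1+O(\delta))$ and
$$\delta^2v_t=\frac1{d_t}-\frac{1+(K-1)\mu_t^2}{n}.$$
Thus $\hat\nu_t=\delta^2v_t(1+O(1/K))$ and $\hat m(\Lambda)=m(\Lambda)(I+O(1/K))$. The correction has norm $O(K\delta^2)=o(\delta)$, so it preserves Theorem 1(1). Moreover,
$$-\delta^{-1}\check Y_1\Sigma^{1/2}=W_1U-\delta v_1U\,m(\Lambda)+O_F(1).$$
Substituting (7) cancels the two terms containing $m(\Lambda)^2$. Hence $\check Y_1$ has leak $0$.

**Step 5: ULSE-n2.** Put $\omega_t=d_t/\sum_sd_s$. Up to sign and negligible matrices, the unfolded blocks are $\sqrt{\omega_t}(ee^\top+E_t)$. The population matrix has singular value $1$, with vectors $e$ and $(\sqrt{\omega_t}e)_t$. Its only other nonzero singular value is $\lambda=(\sum_t\omega_t\mu_t^2)^{1/2}\asymp1/K$, with multiplicity $K-1$.

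By the Weyl and Wedin bounds, the leading empirical triple is within $O(\delta)$ of its population counterpart, up to sign. The first embedding column is therefore a constant vector plus $O(\delta)$.

Now let $(U,\Sigma,V)$ denote the next $K-1$ triples, so that $\Sigma=\lambda I+O(\delta)$. Orthogonality to the leading vectors gives $e^\top U=O(\delta)$ and $\sum_t\sqrt{\omega_t}e^\top V_t=O(\delta)$. Hence
$$V_t\Sigma=\sqrt{\omega_t}E_tU+O_F(\delta),\qquad U\Sigma=\sum_t\sqrt{\omega_t}E_tV_t+O_F(\delta).$$
Together these give $U\Sigma^2=\sum_t\omega_tE_t^2U+O_F(\delta/K)$.

Set $S_1=\sum_t\omega_t\mu_tW_t$ and $S_2=\sum_t\omega_tW_t^2$. Expanding $E_t^2$ yields
$$U=XB_1+\delta S_1X(X^\top U)\Sigma^{-2}+\delta^2S_2U\Sigma^{-2}+O_F(K\delta),$$
where $B_1=X^\top(\lambda^2I+\delta S_1)U\Sigma^{-2}$. All terms after the first are $O(K\delta)$, so $B_1$ is within $o(1)$ of an orthogonal matrix. Iterating $r_0$ times gives
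$$U=XB_1+\sum_wwXB_w+o_F(1),\qquad B_w=O(K\delta),$$
where $w$ ranges over a fixed finite set of words.

Because $\mu_1=0$, the letter $W_1$ enters these words only through $S_2$, and so occurs an even number of times in each. Thus $\tau(W_1w)=0$, and Lemma 1 gives $W_1U=W_1XB_1+o_{\rm cl}(1)$. Finally,
$$V_1\Sigma^{1/2}=\delta\sqrt{\omega_1}\,\bigl(W_1U+O_F(1)\bigr)\Sigma^{-1/2}.$$
Subtract the constant from the first column and divide the embedding by $\delta\sqrt{\omega_1/\lambda}$. The first column becomes $O(\sqrt\lambda)$, so the embedding has leak $0$. With Lemma 3, this proves Theorem 2. ∎

## C Proof of Lemma 3

Write
$$\Xi=\frac{W_1X}{\sqrt{v_1}},\qquad Y_0=\Xi+\frac{\beta X}{\sqrt K},\qquad\Phi(g)=\|\Pi_gY_0\|_F,\qquad x_K=\sqrt{2\log K}.$$
Rescaling and translation do not change $K$-means solutions. By the definition of the leak, any solution $\hat g$ satisfies
$$\Phi(\hat g)\ge(1-o_P(1))\Phi(g)-o_P(\beta+x_K),\tag{8}$$
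uniformly over labelings $g$ of all nodes. Let $\mathcal Z$ be the $n\times K$ matrix of unit-norm class indicators.

**Step 1: Two competing labelings.** Since $\mathbb E\|\Pi_z\Xi\|_F^2\le2K^2/n\to0$, we have $\Phi(z)\ge\beta-o_P(\beta+x_K)$.

The second labeling follows the noise. Let $\gamma_{ik}=\sqrt{n/v_1}\,(W_1\mathcal Z)_{ik}$. For fixed $i$, these are $K$ independent standardized $\mathrm{Bin}(n/K,\rho q_1)$ variables.

We use the de Moivre–Laplace tail estimate [16, Chapter 1]. A standardized binomial with original variance $\sigma^2$ exceeds $x$ with probability $\sim e^{-x^2/2}/(x\sqrt{2\pi})$ when $x\to\infty$ and $x=o(\sigma^{1/3})$. Here $\sigma^2\asymp\rho n/K\ge K$. Taking $x=\alpha x_K$ with fixed $\alpha\in(0,1)$ gives $K\,\mathbb P(\gamma_{ik}\ge x)\to\infty$. Therefore
$$\mathbb E\bigl(x-\max_k\gamma_{ik}\bigr)_+\le(x+1)\,\mathbb P\bigl(\max_{k\ge2}\gamma_{ik}<x\bigr)=o(x).$$
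As $\alpha$ is arbitrary, Markov's inequality gives $n^{-1}\sum_i\max_k\gamma_{ik}\ge(1-o_P(1))x_K$.

Let $g_i$ be a maximizing index. Let $G$ be the $0/1$ indicator matrix of $g$ divided by $\sqrt n$, so that $\Pi_gG=G$ and $\|G\|_F=1$. The matrix $X^\top\mathcal Z$ has orthonormal rows, and on the event (1),
$$Y_0X^\top\mathcal Z=W_1\mathcal Z/\sqrt{v_1}+\beta\mathcal Z/\sqrt K+O_F(1+\beta/\sqrt K).$$
Since $\langle G,\mathcal Z\rangle\ge0$, we get $\Phi(g)\ge\langle G,Y_0X^\top\mathcal Z\rangle\ge x_K-o_P(\beta+x_K)$. Using both competitors in (8),
$$\Phi(\hat g)^2\ge\max(\beta^2,x_K^2)-o_P(\beta^2+x_K^2).\tag{9}$$

**Step 2: A uniform upper bound.** Let $g$ label all nodes, and put $\eta=1/\log K$. Call a node *heavy* if at least $\eta n/K$ nodes share both its cluster and its class. Let $g'$ and $g''$ be the restrictions of $g$ to the heavy and the remaining nodes. Splitting clusters enlarges the span of their indicators, so
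$$\Phi(g)^2\le\Phi(g')^2+\Phi(g'')^2.$$

For any labeling $f$, let $n_{kl}(f)$ count the nodes in cluster $k$ and class $l$. Summing over nonempty clusters,
$$\frac{\|\Pi_fX\|_F^2}{K}\le\frac{\|\Pi_f\mathcal Z\|_F^2}{K}=\frac1n\sum_k\frac{\sum_ln_{kl}(f)^2}{\sum_ln_{kl}(f)}\le\frac1n\sum_k\max_ln_{kl}(f).$$
Let $\psi$ be the right side for $f=g'$. It is at most the fraction $h$ of heavy nodes. For $f=g''$, the right side is at most $\eta$. The signal thus contributes at most $\beta\sqrt\psi$ to $\Phi(g')$ and at most $\beta\sqrt\eta$ to $\Phi(g'')$.

For the noise, note that $g'$ uses at most $1/\eta$ labels in each class. The number of possible $g'$ is therefore at most $K^{K/\eta}(1+1/\eta)^n=e^{o(n\log K)}$. For each $j\le n$, at most $2^nK^j$ labelings label exactly $j$ nodes.

Apply Lemma 4 to these $n+2$ families, with $Z=X$, $Q=I-\Pi$, $\kappa=1$ and $\bar v=v_1$. Since $\|\Pi\Xi\|_F=o_P(1)$, we have uniformly in $g$
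$$\|\Pi_{g'}\Xi\|_F^2=o_P(x_K^2),\qquad\|\Pi_{g''}\Xi\|_F^2\le(1-h)x_K^2+o_P(x_K^2).$$
Combining these bounds and using $\psi\le h$,
$$\Phi(g)^2\le\psi\beta^2+(1-\psi)x_K^2+o_P(\beta^2+x_K^2).\tag{10}$$

**Step 3: Accuracy.** Compare (9) and (10) at $g=\hat g$. If $\liminf\beta/x_K>1$, then $\psi\to1$ in probability. If $\limsup\beta/x_K<1$, then $\psi\to0$ in probability. It remains to check that
$$2\psi-1\le\mathrm{ACC}(g)\le\psi+\eta.$$
The upper bound follows from the definition of heavy nodes. For the lower bound, match each cluster $k$ to a class maximizing $n_{kl}(g')$. The $\psi n$ nodes so counted occupy at least $\psi K$ classes. Making the matching injective therefore discards at most $(1-\psi)K$ clusters, each accounting for at most $n/K$ counted nodes. ∎

## D Proof of Theorem 3

We use the following facts for fixed $K$ from [1, Lemmas 1–3 and Corollary 1]:
$$\|N_s-\tilde N_s\|_2=O_P(\delta),\qquad\|(I-\Pi_z)U\|_2=O_P(\delta),$$
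and the matrices $\Sigma^{\pm1}$ and $\Lambda^{\pm1}$ are bounded with probability tending to one.

Put $E=N_t-\tilde N_t$. The columns of $\tilde N_t$ indexed by $M$ coincide, so $\tilde N_tc=0$ and $f:=N_tc=Ec$. The law of $A_t$ is invariant under permutations of $M$. Note also that $\delta/\sqrt n=\delta^2\sqrt\rho=o(\delta^2)$.

**Step 1: Exchangeability bounds.** Let $\pi$ be a uniform permutation of $M$. The matrix $(|M|-1)\mathbb E[c_\pi c_\pi^\top]$ projects onto the zero-sum vectors supported on $M$. For every fixed $x$, therefore,
$$\mathbb E_\pi(c_\pi^\top x)^2\le\|x\|^2/(|M|-1).\tag{11}$$

We next show that, for $y$ independent of $A_t$ with $\|y\|_\infty=O_P(n^{-1/2})$,
$$f^\top y=O_P(\delta/\sqrt n).\tag{12}$$
The left side has the same law as $\varphi(\pi)=c_\pi^\top Ey_\pi$. Condition on $E$ and $y$. The average of the conjugates of $E$ has $c$ as an eigenvector, with eigenvalue
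$$\frac{\sum_{i\in M}E_{ii}-\mathbf 1_M^\top E\mathbf 1_M/|M|}{|M|-1}=O_P(1/n).$$
Here we used $\operatorname{tr}N_t+\operatorname{tr}\tilde N_t=O_P(1)$. So the conditional mean of $\varphi$ is $O_P(1/n)$, and $1/n\le\delta/\sqrt n$.

Swapping coordinates $i$ and $j$ changes $\varphi$ by at most
$$O_P(n^{-1/2})\sum_{k\in\{i,j\}}\bigl(|(Ey_\pi)_k|+|(Ec_\pi)_k|\bigr)+O_P(\|E\|_2/n).$$
The squares of these changes sum to $O_P(\delta^2)$. The spectral gap of random transpositions [17] gives
$$\operatorname{Var}_\pi\varphi\le\frac1{2|M|}\sum_{i<j}\mathbb E_\pi\bigl(\varphi((ij)\pi)-\varphi(\pi)\bigr)^2=O_P(\delta^2/n),$$
which proves (12).

**Step 2: The norm of $f$.** Let $J=(\tilde D_tD_t^{-1})^{1/2}=I+o_P(1)$ and $E^0=\tilde D_t^{-1/2}(A_t-P_t)\tilde D_t^{-1/2}$. Then
$$f=J\tilde N_tJc+JE^0Jc.$$
The first term has norm $O_P(n^{-1/2})\,|c^\top(J-I)\mathbf 1|$. This is $o_P(\delta)$ by permutation invariance and (11). The second term is $E^0c+o_P(\delta)$.

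Direct computation gives $\mathbb E\|E^0c\|^2=\nu(1+O(\rho))$. A convex $L$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $L^2$ [18, Theorem 3.17]. This applies to $\|E^0c\|$ with $L=O(\delta^2)$. Hence $\|f\|^2=\nu(1+o_P(1))$.

**Step 3: The eigenvector equation.** By (12), $\|\Pi_zf\|=o_P(\delta^2)$. Since $\tilde N_s=\tilde N_s\Pi_z$, it follows that $\|N_sf\|=O_P(\delta^2)$ for every $s$. Multiplying (2) by $f^\top$ therefore gives
$$f^\top U\Lambda=\sum_sf^\top N_sU_s+O_P(\delta^3),\qquad U_s=\bigl(I-\tfrac12\tilde N_s\bigr)\Pi_zU.$$
The columns of $U_s$ are class-constant. Expand them in a deterministic orthonormal basis of class-constant vectors that contains $c$. For a basis vector $y$ there are three cases.

- If $s\ne t$, then $N_sy$ is independent of $A_t$, and $\|N_sy\|_\infty=O_P(n^{-1/2})$ by (1). By (12), $f^\top N_sy=o_P(\delta^2)$.
- If $s=t$ and $y\ne c$, then $y$ is constant on $M$. The vector $(N_t^2-\tilde N_t^2)y$ has a permutation invariant law and norm $O_P(\delta)$. By (11), $f^\top N_ty=c^\top(N_t^2-\tilde N_t^2)y=o_P(\delta^2)$.
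- If $s=t$ and $y=c$, then $f^\top N_tc=\|f\|^2$. The corresponding coefficient is $c^\top U_t=c^\top U$.

Thus $f^\top U\Lambda=\nu\,c^\top U+o_P(\delta^2)$. Since $c^\top\hat Y_t=-f^\top U\Sigma^{-1/2}$, the first claim follows.

**Step 4: The test.** If expected degrees do not vary with time, the discarded population singular vector is proportional to $\tilde D_t^{1/2}\mathbf 1$. It is constant on $M$, and hence orthogonal to $c$. So $c$ lies in the retained population subspace, and $\|c^\top U\|\to1$ in probability by [1, Lemma 3]. Consequently, $\|c^\top\hat Y_t\|\ge\delta^2/C$ with probability tending to one.

On the other hand, $c_\pi^\top\hat Y_t=-c_\pi^\top EU\Sigma^{-1/2}$. By (11), $\mathbb E_\pi\|c_\pi^\top\hat Y_t\|^2=O_P(\delta^2/n)$. Markov's inequality bounds the $p$-value by $O_P(1/(n\delta^2))=O_P(\rho)$. ∎
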